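\documentclass[fleqn,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A short proof that the committor gives the optimal control\\ for the transition path process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion can be forced to reach a set $B$ before a set $A$ by changing its drift. A theorem of Yuan, Shah, Bentz, and Cameron states that the least expected quadratic cost of doing so is $-\log q$, where $q$ is the committor, and that the optimal control is $\sigma^\top\nabla\log q$. We give a short proof in their setting: the domain is compact with a reflecting boundary, the noise may be degenerate, the process reaches one of the two sets almost surely, and $q$ solves the committor problem classically. The committor of the controlled process, multiplied by a stochastic exponential, has no drift. This one identity yields the lower bound for all adapted controls, the uniqueness of the minimizer, and its cost. No regularization, Hamilton--Jacobi--Bellman equation, or relative entropy is needed. The admissible set in the original statement is a closure in an unspecified topology. We prove that the statement holds as written for the topology of pointwise convergence, and that the closure under locally uniform convergence can miss the optimal control.
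\end{abstract}

\section{Introduction}
\label{sec:intro}
Transitions between metastable states of a stochastic system are often too rare to be observed in a direct simulation. One remedy is to add a control to the drift so that every trajectory makes the transition. Yuan, Shah, Bentz, and Cameron \cite{YSBC} built a method for sampling transitions and estimating their rates on this idea. Their main theorem \cite[Theorem 3.1]{YSBC} identifies the cheapest such control in terms of the committor $q$, the central object of transition path theory \cite{EVE}. In this work, we derive that theorem from one application of the Ito product rule.

\subsection{An overview}
The difficulty of the problem is that arriving at the wrong set $A$ has infinite cost, so the value function and the optimal control are singular near $A$. Earlier treatments fall into two groups.

The first group relies on Fleming's logarithmic transformation \cite{Fleming}, which turns the backward Kolmogorov equation into a Hamilton--Jacobi--Bellman (HJB) equation. Day \cite{Day} treated exit constraints for uniformly elliptic diffusions by PDE methods, and Fuhrman \cite{Fuhrman} treated state constraints by backward SDEs and a limiting argument. Recently, De Angelis and Ekstr\"om \cite{DAE} solved a finite-horizon problem with state constraints, using the singular HJB equation and building the optimal process on nested domains. The control problem for the committor was posed by Hartmann et al.\ \cite{H14} and studied for the overdamped Langevin dynamics by Gao, Li, Li, and Liu \cite[Theorem 3.3]{Gao}. The proof for general SDEs in \cite{YSBC} has six steps: regularization of the exit cost, a lower bound under Novikov's condition, derivation of the HJB equation, its solution, an admissibility check, and removal of the regularization. Du et al.\ \cite{Du} also work with a regularized exit cost.

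The second group views the cost as a relative entropy on path space. The shortest argument that we know of is Lemma 3.5 of Hartmann, J\"oster, Sch\"utte, Sikorski, and Weber \cite{H26}, which combines Girsanov's theorem with Jensen's inequality. It is carried out for controls whose path measure is equivalent to the uncontrolled one. In the present problem, all such controls have infinite cost unless $q=1$ at the starting point. The entropy method does extend to singular controls, but it then rests on the theory that relates entropy to the energy of a general drift; see Lehec \cite{Lehec}, L\'eonard \cite{Leonard}, and Bierkens and Kappen \cite{BK}.

\subsection{Goals and summary of main results}
Our goal is a proof that deals with the infinite exit cost directly and uses only textbook stochastic calculus. As in \cite{YSBC}, the domain is compact, the uncontrolled process reaches $\bar A\cup\bar B$ almost surely, and $q$ is a classical solution of the committor problem.

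{\bf 1. The solution of the control problem from one identity.}
If the process $Y$ is driven by a control $u$, and $S_t=\int_0^tu\cdot dW+\frac12\int_0^t\|u\|^2ds$, then
\[
d\left(q(Y_t)e^{-S_t}\right)=e^{-S_t}\left(\sigma^\top\nabla q(Y_t)-q(Y_t)u_t\right)\cdot dW_t.
\]
The absence of a drift gives the lower bound $-\log q$ on the cost. The vanishing of the integrand singles out the optimal control and gives its cost (Theorem \ref{thm:main}). The identity is linear in $q$, so the zeros of $q$ cause no trouble and nothing has to be regularized. No change of measure is made for a competing control, so Novikov's condition plays no role. Girsanov's theorem is used once, with a bounded density, to exhibit the optimal process.

{\bf 2. The admissible set.}
The infimum in \cite{YSBC} is taken over the closure of the $C^1$ feedbacks satisfying Novikov's condition, and no topology is named. Our lower bound holds whichever topology is meant. Whether the optimal feedback lies in the closure does depend on the topology: it does for pointwise convergence, and it need not for locally uniform convergence (Proposition \ref{prop:V}).

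Section \ref{sec:background} fixes the setting, Section \ref{sec:control} states the results, and Section \ref{sec:conclusion} concludes. The whole proof of Theorem \ref{thm:main} is Appendix \ref{app:main}. Appendix \ref{app:V} deals with the admissible set, and Appendix \ref{app:C1} extends Theorem \ref{thm:main} to committors that are only $C^1$.

\section{Background}
\label{sec:background}
\subsection{The committor}
Let $\Omega$ be a compact domain in $\mathbb{R}^d$, or in a flat manifold such as a torus, whose boundary is smooth and possibly empty. Let $b:\Omega\to\mathbb{R}^d$ and $\sigma:\Omega\to\mathbb{R}^{d\times r}$ be smooth. The uncontrolled process solves
\begin{equation}
\label{eq:X}
dX_t=b(X_t)dt+\sigma(X_t)dW_t-\hat n(X_t)d\ell_t,\qquad X_0=x.
\end{equation}
The last term is the reflection: $\hat n$ is the outer unit normal, and $\ell$ is a continuous nondecreasing process that grows only on $\partial\Omega$. With Lipschitz coefficients, such equations have pathwise unique strong solutions \cite{LS}. The generator is $\mathcal{L}f=b\cdot\nabla f+\frac12{\sf tr}(\sigma\sigma^\top\nabla\nabla f)$.

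Let $A,B\subset\Omega$ be open sets with disjoint closures, and let $\Omega_{AB}=\Omega\setminus(\bar A\cup\bar B)$. We write $\tau$ for the first time at which the process under discussion is in $\bar A\cup\bar B$. The \emph{forward committor} is $q(x)=\mathbb{P}(X_\tau\in\bar B)$. Thus $0\le q\le1$, $q=0$ on $\bar A$, and $q=1$ on $\bar B$. We use two features of the setting of \cite{YSBC}.

\begin{assumption}
\label{A1}
For every starting point, the uncontrolled process has $\tau<\infty$ almost surely.
\end{assumption}

\begin{assumption}
\label{A2}
The committor solves the committor problem classically: $q\in C(\Omega)\cap C^2(\Omega_{AB})$,
\begin{equation}
\label{eq:bvp}
\mathcal{L}q=0\ \text{ in }\Omega_{AB},\qquad \hat n\cdot\nabla q=0\ \text{ on }\partial\Omega\cap\Omega_{AB}.
\end{equation}
\end{assumption}

In \cite{YSBC}, Assumption \ref{A1} is drawn from ergodicity and compactness. Assumption \ref{A2} is part of the background in Section 2.1 of that paper and is used in Steps 4--6 of its proof. The remaining hypotheses of \cite{YSBC}, on the attractors of $b$, the rank of $\sigma$, and the smoothness of $\partial A$ and $\partial B$, will not be needed.

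\subsection{Change of measure}
The \emph{transition path process} started at $x\in\Omega_{AB}$ is $X$ conditioned on $X_\tau\in\bar B$ \cite{LN}. We will read off its drift from the following standard form of Girsanov's theorem \cite[Chapter VIII, \S1]{RY}.

\emph{Let $W^0$ be a Brownian motion under $P^0$. Let $P\ll P^0$ be a probability measure with density process $Z_t/Z_0$, where $Z$ is a continuous martingale with $dZ_t=a_t\cdot dW^0_t$. Then, under $P$, the process $Z$ almost surely never vanishes, and $W^0_t-\int_0^t(a_s/Z_s)ds$ is a Brownian motion.}

\section{Optimally controlled dynamics}
\label{sec:control}
\subsection{The control problem and its solution}
Fix $x\in\Omega_{AB}$. A \emph{controlled process} is a continuous adapted process $Y$ in $\Omega$ that solves
\begin{equation}
\label{eq:Y}
dY_t=\left[b(Y_t)+\sigma(Y_t)u_t\right]dt+\sigma(Y_t)dW_t-\hat n(Y_t)d\ell_t,\qquad Y_0=x,
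\end{equation}
until time $\tau$, on some filtered probability space with a Brownian motion $W$. The \emph{control} $u$ is any progressively measurable process in $\mathbb{R}^r$ with $\int_0^t\|u_s\|^2ds<\infty$ for $t<\tau$. Its cost is
\begin{equation}
\label{eq:cost}
C_x[u]=\E\left[\frac12\int_0^\tau\|u_s\|^2ds+g(Y_\tau)\right],\qquad
g=\begin{cases}+\infty&\text{on }\bar A,\\0&\text{on }\bar B.\end{cases}
\end{equation}
As in \cite{YSBC}, only a trajectory that arrives at $\bar B$ can have finite cost, so we set $g(Y_\tau)=+\infty$ if $\tau=\infty$.

The controls considered in \cite{YSBC} are the \emph{feedbacks} $v:\Omega_{AB}\to\mathbb{R}^d$, which act through $u_t=\sigma^\top v(Y_t)$. A feedback that admits no controlled process is given infinite cost. We put
\[
v^*=\nabla\log q\ \text{ where }q>0,\qquad v^*=0\ \text{ where }q=0.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x\in\Omega_{AB}$.
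\begin{enumerate}
\item[(a)] Every control satisfies $C_x[u]\ge-\log q(x)$. In particular, every control has infinite cost if $q(x)=0$.
\item[(b)] If $C_x[u]=-\log q(x)<\infty$, then, almost surely, $q(Y_t)>0$ and $u_t=\sigma^\top\nabla\log q(Y_t)$ for almost every $t<\tau$.
\item[(c)] If $q(x)>0$, then $X$ conditioned on $X_\tau\in\bar B$ is a controlled process with the feedback $v^*$, and its cost is $-\log q(x)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its ingredients are classical, and our contribution is the way they are combined. Jensen's inequality enters as in the Gibbs variational principle and in \cite{YSBC,H26}. Multiplying by a stochastic exponential to obtain a nonnegative local martingale is the device behind the budget constraint of mathematical finance \cite[Chapter 3]{KS}. The construction in (c) is Doob's $h$-transform \cite{Doob,LN}.

\begin{remark}
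\label{rem:unique}
The feedback $v^*$ is $C^1$ on $\{y\in\Omega_{AB}~|~q(y)>0\}$. Hence \eqref{eq:Y} with this feedback has pathwise uniqueness, and so uniqueness in law, up to the exit from any compact subset of that set. The process in (c) stays in the set until it reaches $\bar B$. Therefore every process started at $x$ and controlled by $v^*$ has the law and the cost described in (c).
\end{remark}

\subsection{The admissible set}
The admissible set of \cite{YSBC} is $\mathcal{V}=\overline{\mathcal{N}}$, where
\begin{equation}
\label{eq:N}
\mathcal{N}=\left\{v\in C^1(\Omega_{AB})~\Big|~\E\exp\left(\frac12\int_0^\tau\|\sigma^\top v(Y_s)\|^2ds\right)<\infty\right\}.
\end{equation}
The topology of the closure is not specified there. Since Theorem \ref{thm:main} covers all controls, it only remains to see whether $v^*\in\mathcal{V}$.

\begin{proposition}
\label{prop:V}
Let Assumptions \ref{A1} and \ref{A2} hold.
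\begin{enumerate}
\item[(a)] The feedback $v^*$ lies in the closure of $\mathcal{N}$ in the topology of pointwise convergence on $\Omega_{AB}$.
\item[(b)] If $q(x)>0$, the optimal control is the limit in $L^2(dt\times dP)$ of adapted controls that satisfy Novikov's condition.
\item[(c)] There is a one-dimensional example, satisfying the hypotheses of \cite{YSBC}, in which $v^*$ is not in the closure of $\mathcal{N}$ under locally uniform convergence.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:V}. We now recover the original statement.

\begin{corollary}[{\cite[Theorem 3.1]{YSBC}}]
\label{cor:YSBC}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\mathcal{V}$ be the closure of $\mathcal{N}$ in the topology of pointwise convergence, or any other class of controls that contains the feedback $v^*$. Then, for $x\in\Omega_{AB}$,
\[
\inf_{\mathcal{V}}C_x=-\log q(x),
\]
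and $v^*$ attains the infimum. If $q(x)>0$, every optimal feedback $v$ satisfies $\sigma^\top v=\sigma^\top\nabla\log q$ almost everywhere along its trajectories, and also at $x$ itself if $v$ is continuous.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main}, Remark \ref{rem:unique}, and Proposition \ref{prop:V}(a). For the last claim, let $t\to0$ in Theorem \ref{thm:main}(b).
\end{proof}

\begin{remark}
By Proposition \ref{prop:V}(b), the value and the optimal control are the same if the closure is taken in mean square among adapted controls. By Proposition \ref{prop:V}(c), the assertion $v^*\in\mathcal{V}$ is false in general for the locally uniform closure. In that example, the regularized feedbacks of \cite{YSBC} also violate Novikov's condition when the exit penalty is large. Step 5 of the proof in \cite{YSBC} concludes otherwise by inferring a finite exponential moment from almost sure finiteness.
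\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Under Assumptions \ref{A1} and \ref{A2}, the value of the control problem and the form of its minimizer both follow from the fact that $q(Y_t)e^{-S_t}$ has no drift. The argument never inverts $\sigma$, so it treats degenerate noise in the same way as nondegenerate noise, and it requires no estimate of $\nabla q$ near $A$ or $B$. It also shows that Novikov's condition can be dropped from the formulation of the problem.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}-\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
For a controlled process, let $\tau_n$ be the first time at which ${\rm dist}(Y_t,A\cup B)\le1/n$ or $t+\int_0^t\|u_s\|^2ds\ge n$. Then $\tau_n<\tau$ and $\tau_n\uparrow\tau$.

\medskip
{\bf Step 1. Apply the product rule.}
Set
\[
S_t=\int_0^tu_s\cdot dW_s+\frac12\int_0^t\|u_s\|^2ds,\qquad R_t=q(Y_t)e^{-S_t}.
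\]
For $t<\tau$, Ito's formula and \eqref{eq:bvp} give
\begin{equation}
\label{eq:dq}
dq(Y_t)=\sigma^\top\nabla q(Y_t)\cdot(dW_t+u_tdt),
\end{equation}
while $de^{-S_t}=-e^{-S_t}u_t\cdot dW_t$. In the product rule, the cross-variation cancels the drift:
\begin{equation}
\label{eq:key}
dR_t=e^{-S_t}\left(\sigma^\top\nabla q(Y_t)-q(Y_t)u_t\right)\cdot dW_t,\qquad R_0=q(x).
\end{equation}

\medskip
{\bf Step 2. Prove (a) and (b).}
Suppose that $C_x[u]<\infty$. Then $\tau<\infty$ and $q(Y_\tau)=1$ almost surely, and $\E\int_0^\tau\|u_s\|^2ds<\infty$. Hence $R$ is continuous on $[0,\tau]$, $R_\tau=e^{-S_\tau}$, and the stochastic integral in $S_\tau$ has mean zero. By \eqref{eq:key}, each $R_{t\wedge\tau_n}$ is a nonnegative local martingale. By Fatou's lemma, $R_{t\wedge\tau}$, $0\le t\le\infty$, is a supermartingale. Jensen's inequality now gives (a):
\[
C_x[u]=\E S_\tau\ge-\log\E e^{-S_\tau}=-\log\E R_\tau\ge-\log q(x).
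\]
If both inequalities are equalities, then $R_\tau$ is almost surely constant by strict convexity, and the constant is $q(x)$. Thus $R_{t\wedge\tau}\ge\E[R_\tau|\mathcal{F}_t]=q(x)$ and $\E R_{t\wedge\tau}\le q(x)$, so $R\equiv q(x)$. Therefore $q(Y_t)>0$, and the integrand in \eqref{eq:key} vanishes almost everywhere. This is (b).

\medskip
{\bf Step 3. Prove (c).}
Let $X$ solve \eqref{eq:X} under a measure $P^0$ with a Brownian motion $W^0$. By \eqref{eq:dq} with $u=0$, the bounded continuous process $Z_t=q(X_{t\wedge\tau})$ is a martingale. By Assumption \ref{A1}, its final value is the indicator of $\{X_\tau\in\bar B\}$. So $Z/q(x)$ is the density process of $P=P^0(\,\cdot\,|X_\tau\in\bar B)$. By Girsanov's theorem, $Z$ stays positive under $P$, and
\[
W_t=W^0_t-\int_0^{t\wedge\tau}u_sds,\qquad u_s=\frac{\sigma^\top\nabla q(X_s)}{q(X_s)},
\]
is a Brownian motion under $P$. Under $P$, therefore, $Y=X$ is a controlled process with the feedback $v^*$, and it ends in $\bar B$ by construction.

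For this control the integrand in \eqref{eq:key} is zero, so $R\equiv q(x)$. Since $q\le1$,
\[
S_t=\log q(Y_t)-\log q(x)\le-\log q(x),\qquad t<\tau.
\]
Hence $\frac12\E\int_0^{\tau_n}\|u_s\|^2ds=\E S_{\tau_n}\le-\log q(x)$. Letting $n\to\infty$ gives $C_x[u]\le-\log q(x)$, and (a) gives equality.
\end{proof}

\section{Proof of Proposition \ref{prop:V}}
\label{app:V}
\begin{proof}
{\bf (a) Pointwise closure.}
It suffices to find, for each finite set $F\subset\Omega_{AB}$, a feedback in $\mathcal{N}$ that equals $v^*$ on $F$. Using narrow bumps, choose $\psi\in C_c^\infty(0,1)$ with $\int_0^1\psi^2\le1/8$ and $\psi(s)=1/s$ for $s\in q(F)\cap(0,1)$. Then $v=\psi(q)\nabla q$ is $C^1$ with compact support in $\Omega_{AB}$. It equals $v^*$ at the points of $F$ where $0<q<1$. At the other points of $F$ both feedbacks vanish, because $\nabla q=0$ at an extremum of $q$ (on $\partial\Omega$, use \eqref{eq:bvp}).

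To verify Novikov's condition, put $m(s)=\frac s2-\frac14+2\int_0^s\psi^2$ for $s\in[0,1]$. Then $|m|\le\frac12$, so $m'=\frac12+2\psi^2\ge(\psi-m)^2$. Equivalently,
\[
m\psi+\tfrac12m'\ge\tfrac12\psi^2+\tfrac12m^2.
\]
Let $G'=m$ and $a_t=\sigma^\top\nabla q(Y_t)$, and evaluate $m$ and $\psi$ at $q(Y_t)$, so that $u=\psi a$. By \eqref{eq:dq},
\[
dG(q(Y_t))=m\,a_t\cdot dW_t+\left(m\psi+\tfrac12m'\right)\|a_t\|^2dt.
\]
Since $G$ varies by at most $\frac12$ on $[0,1]$, we obtain
\[
\frac12\int_0^{\tau_n}\|u\|^2dt\le\frac12-\int_0^{\tau_n}m\,a\cdot dW-\frac12\int_0^{\tau_n}m^2\|a\|^2dt.
\]
A stochastic exponential has mean at most one. Exponentiating and letting $n\to\infty$, we see that the expectation in \eqref{eq:N} is at most $e^{1/2}$.

\medskip
{\bf (b) Mean-square closure.}
Switch the optimal control $u$ off at time $\tau_n$, and let the process continue uncontrolled. The new control has $\int\|u\|^2dt\le n$, so it satisfies Novikov's condition. Moreover, $\E\int_{\tau_n}^\tau\|u\|^2dt\to0$, because the optimal cost is finite.

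\medskip
{\bf (c) Locally uniform closure.}
Take $\Omega=[-1,3]$, $A=[-1,0)$, $B=(2,3]$, $\sigma=1$, and $b(y)=-\eta y$ with $\eta>0$ small. Let $x$ be an interior point of $I=[e^{-2\pi},1]$. Here $v^*(y)=e^{\eta y^2}/\int_0^ye^{\eta z^2}dz$, which tends to $1/y$ uniformly on $I$ as $\eta\to0$.

The function $f(y)=y^{-1/2}(1-\cos\log y)$ is positive inside $I$, vanishes at its endpoints, and satisfies
\[
f''+\frac2yf'+\frac1{y^2}f=\frac{3+\cos\log y}{4y^{5/2}}>0\quad\text{on }I.
\]
By compactness, we can fix $\eta>0$ so that every $v\in C^1(\Omega_{AB})$ uniformly close enough to $v^*$ on $I$ satisfies
\[
f''+2(b+v)f'+v^2f>0\quad\text{on }I.
\]
For such $v$, Ito's formula shows that $f(Y_t)\exp\left(\frac12\int_0^tv(Y_s)^2ds\right)$ is a local submartingale until $Y$ leaves the interior of $I$. That exit time is almost surely finite and precedes $\tau$. The local submartingale starts at $f(x)>0$ and ends at $0$. If $v$ were in $\mathcal{N}$, it would be dominated by an integrable random variable, and we would get $f(x)\le0$. So a neighborhood of $v^*$ is disjoint from $\mathcal{N}$. For large $N$, this neighborhood contains the regularized feedback $\nabla\log\left(q+(1-q)e^{-N}\right)$ of \cite{YSBC}.
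\end{proof}

\section{Less regular committors}
\label{app:C1}
For degenerate noise, Assumption \ref{A2} can be hard to check. Although it is not needed for the result of \cite{YSBC}, we record that \emph{Theorem \ref{thm:main} remains true if Assumption \ref{A2} is replaced by $q\in C^1(\Omega_{AB})$.} The proof in Appendix \ref{app:main} needs Assumption \ref{A2} only for two facts: the identity \eqref{eq:dq} and the continuity of $t\mapsto q(Y_{t\wedge\tau})$. They are required for $X$, for $X$ conditioned on $X_\tau\in\bar B$, and for processes of finite cost.

Consider $X$ first. By the Markov property, the right-continuous process $q(X_{t\wedge\tau})$ equals $\mathbb{P}(X_\tau\in\bar B|\mathcal{F}_t)$. It is thus a martingale of the Brownian filtration, and so it is continuous. On compact subsets of $\Omega_{AB}$, we have $q(z)-q(y)=\nabla q(y)\cdot(z-y)+o(\|z-y\|)$ uniformly. Summing over partitions of the time interval gives, for $t<\tau$,
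\[
d\langle q(X)\rangle_t=\|\sigma^\top\nabla q(X_t)\|^2dt,\qquad d\langle q(X),W\rangle_t=\sigma^\top\nabla q(X_t)dt.
\]
Hence the local martingale $q(X_t)-\int_0^t\sigma^\top\nabla q(X_s)\cdot dW_s$ has zero quadratic variation and is constant. This proves both facts for $X$. The conditioned process inherits them by absolute continuity.

Now let $Y$ have finite cost. Let $T_n$ be the smaller of $\tau$ and the first time at which $\int_0^t\|u_s\|^2ds=n$. Under the equivalent probability measure $e^{-S_{T_n}}dP$, the process $W_t+\int_0^{t\wedge T_n}u_sds$ is a Brownian motion. By pathwise uniqueness, $Y$ agrees on $[0,T_n]$ with the solution of \eqref{eq:X} driven by it. Both facts therefore hold for $Y$ up to time $T_n$, and almost surely $T_n=\tau$ for all large $n$. \qed

\end{document}
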